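# A Direct Proof of the Error Bounds for Elementary Moment Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimator of Yang, Lozano & Ravikumar (2014) for structured moments such as sparse covariance matrices. Their main theorem bounds its error in the regularizer, its dual, and the Euclidean norm. We give a simpler proof, based on the observation that the projection of the error onto the structured subspace is controlled by *feasibility alone*. The regularizer bound then follows directly, and the Euclidean bound is the geometric mean of the other two. The hypotheses are unchanged, while the constants improve from $(2,4,8)$ to $(2,2\sqrt2,4)$, which we show to be optimal. The same argument handles superpositions of structures with no auxiliary result. In that setting we also show that the original incoherence condition cannot hold for two or more components, and we replace it with one that can.

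## 1. Introduction

When the dimension of a random vector exceeds the sample size, accurate estimation of its covariance matrix, or of other moments, requires structure such as sparsity or low rank. Yang et al. (2014) encode this structure in a norm $\mathcal R$, which they minimize over a dual-norm ball around the empirical moment. Their guarantees for sparse and group-sparse covariance matrices come from a single deterministic result, their Theorem 1.

Its proof follows the scheme of Negahban et al. (2012). The error $\Delta$ is first confined to a cone on which $\mathcal R(\Delta)$ is at most a multiple of $\|\Delta\|_2$. Hölder's inequality in turn bounds $\|\Delta\|_2^2$ by a multiple of $\mathcal R(\Delta)$. These coupled inequalities are solved for the Euclidean error, and the answer is substituted back. Comparing the two norms on the whole error cone is also the approach of Chatterjee et al. (2014), Banerjee et al. (2014) and Wainwright (2019, Chapter 9), and it is the simplest earlier route we know for general decomposable norms. The scheme suits problems in which the loss has curvature only on a cone. Here, however, the constraint acts on the parameter itself, which suggests a question:

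*"Can the regularizer error be read off from the constraint, without first solving for the Euclidean error?"*

It can. We pair the error with its own projection, which bounds that projection without using optimality or decomposability. The usual cone inequality says that the full error is at most twice as large. This removes the norm comparison on the cone, the appeal to non-expansiveness of the projection, and the substitution back.

For a single structure the earlier proof is already short, so the gain is mainly in its logic: two independent estimates replace a coupled pair, and nothing is lost in the constants. For superpositions the gain is larger. The earlier proof imports a bound on cross terms from Yang & Ravikumar (2013), whereas ours only adds up the same two estimates.

The ingredients have clear precedents. The cone inequality is standard (Donoho & Huo, 2001; Candès & Tao, 2007; Negahban et al., 2012). For the $\ell_1$ norm, Cai et al. (2011) also proceed from the $\ell_\infty$ error to the $\ell_1$ error and then to the $\ell_2$ error. Our projection estimate reflects the fact that an operator and its adjoint have equal norms, and its $\ell_1$ and nuclear-norm cases are familiar (see, e.g., Hsu et al., 2011). Closest in spirit is Juditsky et al. (2014), who derive regularizer bounds from nullspace-type inequalities; our superposition argument follows their pattern. What we add is that the inequality needed for Theorem 1 holds automatically, with the existing compatibility constant, and gives the optimal form of that theorem. None of these works is invoked in our proofs.

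## 2. Setup

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, and let $\phi$ be a feature map with values in $\mathbb R^m$. The target is $\mu^*=\mathbb E[\phi(X)]$, and its empirical version is $\widehat\mu_n=\frac1n\sum_i\phi(X_i)$. For centered $X$, the choice $\phi(X)=XX^\top$ gives covariance estimation, with $\|\cdot\|_2$ then denoting the Frobenius norm. All our statements are deterministic, so $\mu^*$ and $\widehat\mu_n$ may be arbitrary vectors.

Let $\mathcal R$ be a norm, with dual $\mathcal R^*(x)=\sup\{\langle w,x\rangle:\mathcal R(w)\le1\}$. This definition gives Hölder's inequality

$$\langle w,x\rangle\le\mathcal R(w)\,\mathcal R^*(x).\tag{1}$$

The Elem-Moment estimator of Yang et al. (2014) solves

$$\underset{\mu}{\text{minimize}}\ \ \mathcal R(\mu)\qquad\text{s.t.}\quad\mathcal R^*(\widehat\mu_n-\mu)\le\lambda_n.\tag{2}$$

## 3. Error Bounds

Structure is described, as in Negahban et al. (2012), by subspaces $\mathcal M\subseteq\overline{\mathcal M}$. We impose the same two conditions as Yang et al. (2014).

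**(C1)** $\mathcal R(a+b)=\mathcal R(a)+\mathcal R(b)$ for all $a\in\mathcal M$ and $b\in\overline{\mathcal M}^\perp$.

**(C2)** $\mu^*\in\mathcal M$.

Let $P$ be the orthogonal projection onto $\overline{\mathcal M}$. The *compatibility constant* $\Psi=\Psi(\overline{\mathcal M})$ is the least nonnegative number such that $\mathcal R(u)\le\Psi\|u\|_2$ for all $u\in\overline{\mathcal M}$.

**Example 1.** *If $\mathcal R$ is the $\ell_1$ norm and $\mathcal M=\overline{\mathcal M}$ is spanned by $k$ coordinate vectors, then (C1) holds and $\Psi=\sqrt k$.*

**Theorem 1.** *Assume (C1), (C2) and $\lambda_n\ge\mathcal R^*(\widehat\mu_n-\mu^*)$. Then every optimal solution $\widehat\mu$ of (2) satisfies*

$$\mathcal R^*(\widehat\mu-\mu^*)\le2\lambda_n,\tag{3}$$

$$\|\widehat\mu-\mu^*\|_2\le2\sqrt2\,\lambda_n\Psi,\tag{4}$$

$$\mathcal R(\widehat\mu-\mu^*)\le4\lambda_n\Psi^2.\tag{5}$$

Theorem 1 of Yang et al. (2014) is this statement with $4$ in place of $2\sqrt2$ in (4), and $8$ in place of $4$ in (5).

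The complete proof is in Appendix A. It rests on the estimate

$$\mathcal R(Px)\le\Psi^2\,\mathcal R^*(x)\qquad\text{for every }x.\tag{6}$$

In Example 1, this says that a sum of $k$ absolute values is at most $k$ times the largest. In general it follows from the identity $\|Px\|_2^2=\langle Px,x\rangle$. This identity takes the place of the inequality $\|Px\|_2\le\|x\|_2$, which is where the earlier proof loses in the constants.

**Remark.** The proof applies unchanged to seminorms, since (1) holds whenever $\mathcal R^*(x)$ is finite. For the off-diagonal $\ell_1$ and $\ell_\infty$ norms used in covariance estimation, one takes $\mathbb R^m$ to be the space of off-diagonal entries.

### 3.1. Optimality of the Constants

None of the constants in Theorem 1 can be lowered.

**Proposition 1.** *There is an instance of Theorem 1 in $\mathbb R^4$, with $\lambda_n=\Psi=1$, in which one optimal solution attains equality in (3), (4) and (5).*

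## 4. Extension to Superposition Structures

Suppose now that $\mu^*=\sum_{\alpha\in I}\mu^*_\alpha$ for a finite set $I$. Each component has its own norm $\mathcal R_\alpha$, subspaces $\mathcal M_\alpha\subseteq\overline{\mathcal M}_\alpha$, projection $P_\alpha$, compatibility constant $\Psi_\alpha$ and weight $\lambda_\alpha>0$. The Elem-Super-Moment estimator of Yang et al. (2014) solves

$$\underset{(\mu_\alpha)_{\alpha\in I}}{\text{minimize}}\ \sum_\alpha\lambda_\alpha\mathcal R_\alpha(\mu_\alpha)\qquad\text{s.t.}\quad\mathcal R^*_\alpha\Big(\widehat\mu_n-\sum_\beta\mu_\beta\Big)\le\lambda_\alpha\quad\text{for all }\alpha\in I.\tag{7}$$

### 4.1. Error Bounds

We require each component to be structured.

**(C3)** For each $\alpha$, the norm $\mathcal R_\alpha$ satisfies (C1) for its subspaces, and $\mu^*_\alpha\in\mathcal M_\alpha$.

Theorem 2 of Yang et al. (2014) also assumes the following incoherence condition. Here $P_\alpha^\perp=\mathrm{Id}-P_\alpha$, and $\Omega\ge2$ is a number determined by the weights and compatibility constants.

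**(C4)** For $\alpha,\beta\in I$, the operators $P_\alpha P_\beta$, $P_\alpha P_\beta^\perp$ and $P_\alpha^\perp P_\beta^\perp$ have spectral norm at most $1/(16\Omega^2)$.

**Proposition 2.** *If $|I|\ge2$, then (C4) fails, even when it is imposed only for $\alpha\ne\beta$.*

As printed, that theorem therefore has no content beyond $|I|=1$, a case covered by Theorem 1. To obtain its conclusions for actual superpositions, we measure interference in the regularizers themselves.

**(C5)** There is $\rho\in[0,1/2)$ such that, for all $\beta\in I$ and all $x$,

$$\sum_{\alpha\ne\beta}\lambda_\alpha\mathcal R_\alpha(P_\alpha x)\le\rho\,\lambda_\beta\mathcal R_\beta(x).$$

This condition is modeled on cumulative coherence (Tropp, 2004) and on the rank-sparsity incoherence of Chandrasekaran et al. (2011). A similar column-sum condition appears in Juditsky et al. (2014, Proposition 4.2). For a different, geometric condition, see Gu & Banerjee (2016).

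**Theorem 2.** *Assume (C3), (C5) and $\lambda_\alpha\ge\mathcal R^*_\alpha(\widehat\mu_n-\mu^*)$ for all $\alpha$. Put $\Gamma=\sum_\alpha\lambda_\alpha^2\Psi_\alpha^2$. Then every optimal solution of (7), with $\widehat\mu=\sum_\alpha\widehat\mu_\alpha$, satisfies*

$$\mathcal R^*_\alpha(\widehat\mu-\mu^*)\le2\lambda_\alpha\quad\text{for all }\alpha,\tag{8}$$

$$\sum_\alpha\lambda_\alpha\mathcal R_\alpha(\widehat\mu_\alpha-\mu^*_\alpha)\le\frac{4\Gamma}{1-2\rho},\tag{9}$$

$$\|\widehat\mu-\mu^*\|_2^2\le\frac{8\Gamma}{1-2\rho}.\tag{10}$$

Let $\Phi=\max_\alpha\lambda_\alpha\Psi_\alpha$, so that $\Gamma\le|I|\Phi^2$. For $\rho\le3/8$ we obtain

$$\mathcal R_\alpha(\widehat\mu_\alpha-\mu_\alpha^*)\le\frac{16|I|\Phi^2}{\lambda_\alpha},\qquad\|\widehat\mu-\mu^*\|_2\le4\sqrt{2|I|}\,\Phi.$$

Together with (8), these are exactly the conclusions of Theorem 2 of Yang et al. (2014).

### 4.2. Low-rank plus Sparse Covariance Matrices

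We verify (C5) in the motivating case $\Sigma^*=\Sigma_1^*+\Sigma_2^*\in\mathbb R^{p\times p}$. Let $\Sigma_1^*$ be symmetric of rank $k_1$, let $Q$ be the orthogonal projection onto its range, and put $\kappa=\max_i\|Qe_i\|_2$. Let $\Sigma_2^*$ have $k_2$ nonzero entries, with at most $d$ in any row or column. Take $\mathcal R_1$ to be the nuclear norm $\|\cdot\|_*$, and $\mathcal R_2$ the $\ell_1$ norm $\|\cdot\|_1$ of all entries. Their duals are the spectral norm $\|\cdot\|_{\rm op}$ and the entrywise maximum norm $\|\cdot\|_\infty$.

**Corollary 1.** *Suppose that $\lambda_1\ge\|\widehat\Sigma_n-\Sigma^*\|_{\rm op}$, $\lambda_2\ge\|\widehat\Sigma_n-\Sigma^*\|_\infty$ and $\max\{2\kappa\lambda_1/\lambda_2,\ d\lambda_2/\lambda_1\}\le3/8$. Then every optimal solution of (7) satisfies*

$$\|\widehat\Sigma_1+\widehat\Sigma_2-\Sigma^*\|_F^2\le32\,\big(2k_1\lambda_1^2+k_2\lambda_2^2\big).$$

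Such weights exist whenever $\kappa d\le9/128$, although the restriction on their ratio may force one of them above its noise level. For example, if $\Sigma_1^*$ is a nonzero multiple of the all-ones matrix, then $\kappa=p^{-1/2}$ and $d$ may be of order $\sqrt p$.

## Appendix

### A. Proof of Theorem 1

Put $\Delta=\widehat\mu-\mu^*$ and $u=P\Delta$. Both $\widehat\mu$ and $\mu^*$ lie in the feasible ball of (2). Hence $\mathcal R^*(\Delta)\le2\lambda_n$, which is (3), and $\mathcal R(\widehat\mu)\le\mathcal R(\mu^*)$.

Since $\Delta-u$ is orthogonal to $u$, the definition of $\Psi$ and (1) give

$$\mathcal R(u)^2\le\Psi^2\langle u,u\rangle=\Psi^2\langle u,\Delta\rangle\le\Psi^2\,\mathcal R(u)\,\mathcal R^*(\Delta).\tag{11}$$

Thus $\mathcal R(u)\le\Psi^2\mathcal R^*(\Delta)$, trivially so if $\mathcal R(u)=0$. Since $\widehat\mu-u$ is the sum of $\mu^*\in\mathcal M$ and $\Delta-u\in\overline{\mathcal M}^\perp$, (C1) and the triangle inequality give

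$$\mathcal R(\Delta)-\mathcal R(u)\le\mathcal R(\Delta-u)=\mathcal R(\widehat\mu-u)-\mathcal R(\mu^*)\le\mathcal R(u)+\mathcal R(\widehat\mu)-\mathcal R(\mu^*).\tag{12}$$

Therefore $\mathcal R(\Delta)\le2\mathcal R(u)\le4\lambda_n\Psi^2$, which is (5). Finally $\|\Delta\|_2^2\le\mathcal R(\Delta)\mathcal R^*(\Delta)\le8\lambda_n^2\Psi^2$, which is (4). ∎

### B. Proof of Proposition 1

On $\mathbb R^4$ define the norm

$$\mathcal R(x)=\max\Big\{|x_2|+|x_3|+|x_4|,\ \tfrac12|x_1+x_4|\Big\}.$$

Let $\mathcal M=\operatorname{span}\{(2,1,0,0)\}$ and $\overline{\mathcal M}=\operatorname{span}\{e_1,e_2\}$. Since $\mathcal R(2s,s,a,b)=|s|+|a|+|b|$, condition (C1) holds. On $\overline{\mathcal M}$ we have $\mathcal R(x)=\max\{|x_2|,|x_1|/2\}$, so $\Psi=1$. Take $\lambda_n=1$ and

$$\mu^*=(4,2,0,0)\in\mathcal M,\qquad\widehat\mu_n=(4,1,1,1),\qquad\widehat\mu=(4,0,2,0).$$

The residuals $\widehat\mu_n-\mu^*=(0,-1,1,1)$ and $\widehat\mu_n-\widehat\mu=(0,1,-1,1)$ have dual norm at most $1$, because $\mathcal R(x)\ge|x_2|+|x_3|+|x_4|$. So both $\mu^*$ and $\widehat\mu$ are feasible.

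To check optimality, let $z=(\frac12,0,0,\frac12)$, for which $\mathcal R(z)=\frac12$. By the definition of $\mathcal R$ and (1), every feasible $\mu$ satisfies

$$\mathcal R(\mu)\ge\langle z,\mu\rangle\ge\langle z,\widehat\mu_n\rangle-\mathcal R(z)=2=\mathcal R(\widehat\mu).$$

Thus $\widehat\mu$ is an optimal solution, though not the only one. Its error $\Delta=(0,-2,2,0)$ has $\mathcal R(\Delta)=4$ and $\|\Delta\|_2=2\sqrt2$. Also $\mathcal R^*(\Delta)\ge\|\Delta\|_2^2/\mathcal R(\Delta)=2$, so (3) is an equality as well. ∎

### C. Proof of Proposition 2

Choose $\alpha\ne\beta$ and expand

$$\mathrm{Id}=P_\alpha P_\beta+P_\alpha P_\beta^\perp+(P_\beta P_\alpha^\perp)^\top+P_\alpha^\perp P_\beta^\perp.$$

Under (C4) each of the four terms has spectral norm at most $1/64$. This gives $1\le1/16$, a contradiction. ∎

### D. Proof of Theorem 2

The display (11) holds for an arbitrary vector $\Delta$, which proves (6). Likewise, (12) holds for an arbitrary vector $\widehat\mu$.

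Put $\Delta_\alpha=\widehat\mu_\alpha-\mu^*_\alpha$, $\Delta=\sum_\alpha\Delta_\alpha$ and $S=\sum_\alpha\lambda_\alpha\mathcal R_\alpha(\Delta_\alpha)$. Both $(\widehat\mu_\alpha)$ and $(\mu^*_\alpha)$ are feasible for (7), which gives (8).

Apply (12) to each component and sum with weights $\lambda_\alpha$. The difference of objective values is nonpositive by optimality, so

$$S\le2\sum_\alpha\lambda_\alpha\mathcal R_\alpha(P_\alpha\Delta_\alpha).$$

Substituting $\Delta_\alpha=\Delta-\sum_{\beta\ne\alpha}\Delta_\beta$ yields

$$S\le2\sum_\alpha\lambda_\alpha\mathcal R_\alpha(P_\alpha\Delta)+2\sum_\beta\sum_{\alpha\ne\beta}\lambda_\alpha\mathcal R_\alpha(P_\alpha\Delta_\beta)\le4\Gamma+2\rho S,$$

where the first sum is bounded by (6) and (8), and the second by (C5). This proves (9). By (1) and (8), $\|\Delta\|_2^2=\sum_\alpha\langle\Delta_\alpha,\Delta\rangle\le2S$, which proves (10). ∎

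### E. Proof of Corollary 1

Write $Q^\perp=\mathrm{Id}-Q$, and take $\mathcal M_1=\{A:A=QAQ\}$ and $\overline{\mathcal M}_1^\perp=\{A:A=Q^\perp AQ^\perp\}$. In an orthonormal basis adapted to $Q$ these are complementary diagonal blocks, so the nuclear norm satisfies (C1). The matrix $P_1A=QA+Q^\perp AQ$ has rank at most $2k_1$, so $\Psi_1^2\le2k_1$. Let $\mathcal M_2=\overline{\mathcal M}_2$ consist of the matrices supported on the support $T$ of $\Sigma_2^*$. Then (C3) holds and $\Psi_2^2=k_2$.

For all $i,j$ we have $\|P_1(e_ie_j^\top)\|_*\le\|Qe_i\|_2+\|Qe_j\|_2\le2\kappa$. Summing over the entries of $A$ gives $\|P_1A\|_*\le2\kappa\|A\|_1$.

For unit vectors $a,b$ we have $\|P_2(ab^\top)\|_1\le\sum_{(i,j)\in T}(a_i^2+b_j^2)/2\le d$. Summing over a singular value decomposition of $A$ gives $\|P_2A\|_1\le d\|A\|_*$.

Hence (C5) holds with $\rho=3/8$, and the claim follows from (10). ∎
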